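# The Min-Plus Central Limit Theorem Characterizes Strongly Regular Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$. We consider costs on a real Banach space whose convex hull behaves near $0$ like $|x|^p/p$ for some equivalent norm. The min-plus central limit theorem holds for all these costs if and only if the space is strongly regular. Every other space admits, after renorming, a continuous counterexample which has exactly the characteristic function of the expected limit. We also show that the convergence is always uniform over bounded Lipschitz test functions if and only if the space has nontrivial type.

## 1 Introduction

In the decision calculus of Akian, Quadrat and Viot [2], inf-convolution replaces convolution and the Fenchel transform serves as the characteristic function. Their central limit theorem says that the rescaled inf-convolution powers of a cost of order $p$ converge to the analogue of a Gaussian law. They state it in finite dimension and point to two extensions: one to Banach spaces, and one to nonconvex costs, which relies on the strict convexity of the limit [2, Section 6].

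We determine how far the two extensions can be combined when the limit is $|x|^p/p$ for an equivalent norm. Strict convexity is not enough. On $L^1$ the rescaled sums may have, at every step, the characteristic function of a strictly convex cost and still not converge to that cost.

The right condition is strong regularity, a classical weakening of the Radon–Nikodým property. In a strongly regular space the theorem holds with no convexity or tightness assumption. In every other Banach space we construct an equivalent norm and a continuous cost for which it fails. This converse is the main result.

The proof also adds an entry to the dictionary between probability and optimization. The min-plus central limit theorem holds in a space exactly when the ordinary law of large numbers holds uniformly along each of its bounded, finitely valued martingales.

In the last section we bound the rate of convergence from above and below, in terms of the type of the space, for costs whose convex hull equals the limit. Earlier work is discussed in the closing notes.

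## 2 Costs of Order $p$ on a Banach Space

Let $(E,\|\cdot\|)$ be a nonzero real Banach space with dual $E'$. The closed unit balls are $B$ and $B'$, and $d$ is the distance given by $\|\cdot\|$. For $W\subset E$ we write $\operatorname{co}W$ for the convex hull, $\operatorname{co}_kW$ for the set of convex combinations of at most $k$ points of $W$, and
$$\operatorname{av}_NW=\Big\{\tfrac1N(w_1+\dots+w_N)\ \Big|\ w_i\in W\Big\}.$$
We fix $1<p<\infty$ and $1/p+1/p'=1$. The symbol $|\cdot|$ denotes an equivalent norm, $|\cdot|_*$ its dual norm, and $g(x)=|x|^p/p$.

**Definition 2.1.** A *cost* is a l.s.c. function $c:E\to[0,+\infty]$ with infimum $0$. Its l.s.c. convex hull is denoted $\operatorname{conv}c$.

1. The cost is *of order $p$* for $|\cdot|$ if $\operatorname{conv}c(x)=g(x)+o(|x|^p)$ as $x\to0$.
2. It is *exact* if $\operatorname{conv}c=g$.

If $X_1,X_2,\dots$ are independent decision variables of cost $c$, the cost density of $Z_N=N^{-1/p'}(X_1+\dots+X_N)$ is the l.s.c. hull of
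$$c_N(y)=\inf\Big\{\frac1N\sum_{i=1}^Nh_N(y_i)\ \Big|\ \frac1N\sum_{i=1}^Ny_i=y\Big\},\qquad h_N(y)=Nc(N^{-1/p}y).\tag{2.1}$$
We use only this formula, so $E$ need not be separable. When $c$ is exact, every $c_N$ has the same Fenchel transform as $g$, namely $|\theta|_*^{p'}/p'$.

**Definition 2.2.** A cost of order $p$ *satisfies the central limit theorem* (CLT) if $\inf(f+c_N)\to\inf(f+g)$ for every bounded uniformly continuous $f:E\to\mathbb R$.

**Lemma 2.3.** *Let $c$ be of order $p$ and $g_N=\operatorname{conv}h_N$.*

1. *We have $c_N\ge g_N$, and $g_N\to g$ uniformly on bounded sets. For each $R>0$, $\min(g_N,R)\to\min(g,R)$ uniformly on $E$.*
2. *The CLT holds if and only if*
$$\forall x\quad\exists\,y_N\to x:\quad\limsup_Nc_N(y_N)\le g(x).\tag{2.2}$$

*Proof.* Point 1 follows from convexity, from $g_N=N\operatorname{conv}c(N^{-1/p}\,\cdot)$, and from the fact that $g_N$ is nondecreasing along rays from $0$.

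If $|f|\le R/2$, then $\inf(f+\min(g,R))=\inf(f+g)$. Point 1 therefore gives $\liminf_N\inf(f+c_N)\ge\inf(f+g)$, and (2.2) gives the opposite inequality for the upper limit.

Conversely, apply the CLT to $f=\min(L\|\cdot-x\|,\,g(x)+1)$. Almost minimizers of $f+c_N$ satisfy $c_N(y_N)\le g(x)+o(1)$ and, for large $N$, $\|y_N-x\|\le(g(x)+1)/L$. A diagonal argument in $L$ gives (2.2). □

Thus the CLT is equivalent to the epi-convergence of $c_N$ to $g$. For exact costs we have $c_N\ge g$, so it is also equivalent to weak convergence in the sense of [2], tested on all continuous lower bounded functions.

**Example 2.4.** Let $E=L^1[0,1]$ and $Vx(t)=\int_0^tx$. The equivalent norm $|x|=\|x\|_1+\|Vx\|_2$ is strictly convex, hence so is $g$. Let $m(x)$ be the measure of $\{x\ne0\}$, which is a l.s.c. function of $x$. Define
$$c(x)=\begin{cases}g(x)&\text{if }m(x)\le|x|^{2p},\\+\infty&\text{otherwise.}\end{cases}$$

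*This cost is exact.* Given $x\ne0$, take an integer $k>|x|^{-2p}$. For $1\le j\le k$, let $x_{j,n}$ equal $kx$ on $\{t\mid\lfloor knt\rfloor\equiv j \bmod k\}$ and $0$ elsewhere. These $k$ functions have mean $x$. As $n\to\infty$, we have $\|x_{j,n}\|_1\to\|x\|_1$, and $Vx_{j,n}\to Vx$ pointwise and boundedly. Since $m(x_{j,n})\le1/k$, we get $c(x_{j,n})\to g(x)$.

*The epi-limit of $c_N$ is $0$ at the origin and $+\infty$ elsewhere.* Clearly $c_N(0)=0$. Suppose that, along a subsequence, $N^{-1/p'}\sum_ix_i\to y$ with $\sum_ic(x_i)\le C/p$, where the $x_i$ depend on $N$. Fix $\tau>0$. The terms with $|x_i|>\tau$ have total norm at most $C\tau^{1-p}$, so they do not affect the limit. The other terms are supported in a set of measure at most $C\tau^p$. Hence $m(y)\le C\tau^p$ for every $\tau$, and $y=0$.

Our positive results rest on the next lemma.

**Lemma 2.5.** *Let $c$ be of order $p$ and $\delta,R>0$. There is $N_0$, equal to $1$ if $c$ is exact, such that for $N\ge N_0$, $0\le r\le R$ and $|\theta|_*=1$, some $y$ satisfies*
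$$|y|\le r+\delta,\qquad\langle\theta,y\rangle\ge r-\delta,\qquad h_N(y)\le r^p/p+\delta.$$

*Proof.* Take $R_1>R$ with $R_1^{p-1}/p\ge R^{p-1}+2$. Put $\epsilon_N=\sup_{|y|\le R_1}|g_N(y)-g(y)|$, and let $\tau>0$. The functions $h_N$ and $g_N$ have the same Fenchel transform, so there is $y$ with
$$h_N(y)-r^{p-1}\langle\theta,y\rangle+r^p/p'\le\epsilon_N+\tau.$$
Assume $\epsilon_N+\tau<R_1$. By convexity, $g_N\ge(R^{p-1}+1)|\cdot|$ outside the ball of radius $R_1$, and therefore $|y|\le R_1$. The inequality can be rewritten as
$$\big[h_N(y)-g(y)+\epsilon_N\big]+\Big[\frac{|y|^p}p-r^{p-1}|y|+\frac{r^p}{p'}\Big]+r^{p-1}\big[|y|-\langle\theta,y\rangle\big]\le2\epsilon_N+\tau.$$
The three brackets are nonnegative, and the second vanishes only when $|y|=r$. By compactness of $[0,R]\times[0,R_1]$, $|y|-r\to0$ uniformly as $\epsilon_N+\tau\to0$.

The first bracket now gives the bound on $h_N(y)$. The third gives the bound on $\langle\theta,y\rangle$ if $r\ge\delta/3$. For smaller $r$ use $\langle\theta,y\rangle\ge-|y|$. If $c$ is exact, then $\epsilon_N=0$ for all $N$. □

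## 3 Strong Regularity and the Central Limit Theorem

**Definition 3.1.**

1. A *slice* of a nonempty bounded convex set $K$ is a set $\{y\in K\mid\langle\theta,y\rangle>\sup_K\theta-\alpha\}$, with $\theta\ne0$ and $\alpha>0$.
2. The space $E$ is *strongly regular* [5] if every such $K$ has convex combinations of slices $\sum_j\lambda_jS_j$ of arbitrarily small diameter. It is equivalent to require this for closed $K$ only.
3. A *chain* is a uniformly bounded sequence of finite sets with $W_0=\{0\}$ and $W_n\subset\operatorname{co}W_{n+1}$.
4. The space has the *chain property* if, for every chain and every $\epsilon>0$, there is $k$ such that $d(0,\operatorname{co}_kW_n)<\epsilon$ for all $n$.

**Theorem 3.2.** *For any $1<p<\infty$ and $\kappa>0$, the following conditions are equivalent.*

1. *$E$ is strongly regular.*
2. *For every equivalent norm, every cost of order $p$ satisfies the CLT.*
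3. *For every equivalent norm, every even, continuous, exact cost with $c\le(1+\kappa)g$ satisfies the CLT.*
4. *$E$ has the chain property.*
5. *For every uniformly bounded martingale $(M_n)$ in $E$ such that each $M_n$ takes finitely many values,*
$$\lim_{N\to\infty}\ \sup_n\ \mathbb E\Big\|\frac1N\sum_{i=1}^NM_n^{(i)}-\mathbb EM_0\Big\|=0,$$
*where the $M^{(i)}$ are independent copies of $M$.*

**Remark 3.3.** Spaces with the Radon–Nikodým property, in particular reflexive spaces and $\ell^1$, are strongly regular. A dual space $F'$ is strongly regular exactly when $F$ contains no copy of $\ell^1$ [5, Corollary VI.18]. No space containing $c_0$ or $L^1$ is strongly regular. The theorem concerns all equivalent norms together and does not classify individual norms.

The implication 2 ⇒ 3 is immediate. We prove 1 ⇒ 2 here, 3 ⇒ 4 in Section 4, and 1 ⇒ 5 ⇒ 4 ⇒ 1 in Section 5.

We use Bourgain's lemma [5, Lemma II.1]: every nonempty relatively weakly open subset of a closed bounded convex set contains a convex combination of slices of that set. It has the following known consequence.

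**Lemma 3.4.** *Let $K$ be a closed bounded convex subset of a strongly regular space, $x\in K$ and $\epsilon>0$. Then $x+\epsilon B$ contains a convex combination of slices of $K$.*

*Proof.* Let $K_0$ be the union of the convex combinations of slices of $K$ of diameter less than $\epsilon/2$. This set is convex, and it suffices to show that it is dense in $K$.

Otherwise some slice $S$ of $K$ misses $K_0$. Take a convex combination of slices of $S$ of diameter less than $\epsilon/2$. It lies in $S$, and its slices are relatively weakly open in $K$. By Bourgain's lemma it contains a convex combination of slices of $K$. Hence $S$ meets $K_0$, a contradiction. □

*Proof of 1 ⇒ 2.* We check (2.2). For $x=0$, use Lemma 2.5 with $r=0$ and $c_N\le h_N$.

Let $r=|x|>0$ and $K=\{y\mid|y|\le r\}$. Choose $\sum_j\lambda_jS_j\subset x+\epsilon B$, where the slice $S_j$ of $K$ is defined by a functional $\theta_j$ with $|\theta_j|_*=1$. Let $y_j$ be the point given by Lemma 2.5 for $\theta_j$. If $\delta$ is small, then $\frac r{r+\delta}y_j\in S_j$.

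In (2.1) use $N_j$ copies of $y_j$, where $\sum_jN_j=N$ and $|N_j-N\lambda_j|\le1$. Their mean $y$ satisfies
$$c_N(y)\le g(x)+\delta,\qquad\|y-x\|\le\epsilon+O(\delta)+O(1/N).$$
Let $N\to\infty$, then $\delta\to0$, then $\epsilon\to0$, and take a diagonal sequence. □

## 4 From Chains to Costs

We first convert sets which convexify slowly into a cost.

**Proposition 4.1.** *Let $\dim E\ge2$, let $H$ be the kernel of a nonzero $\ell\in E'$, and let $\kappa>0$. Let $A_1\supset A_2\supset\cdots$ be nonempty subsets of $B\cap H$ with the same closed convex hull $K$.*

*There are an equivalent norm, an even continuous exact cost $c\le(1+\kappa)g$, and $\gamma>0$ with the following property. For each $z\in K$, some $f:E\to[0,1]$, $1$-Lipschitz for $\|\cdot\|$, satisfies*
$$\inf(f+c_N)-\inf(f+g)\ge\gamma\,d(z,\operatorname{co}_NA_N)\qquad\forall N.$$

*Proof.* We may suppose the $A_N$ closed. Choose $e$ with $\ell(e)=1$, and let $Q$ be the projection onto $H$ along $e$. The sets
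$$S_N=(e+A_N)\cup(-e-A_N)\cup\{h\in H\mid\|h\|=1\}$$
have a common closed convex hull, which is the unit ball of an equivalent norm $|\cdot|$. We have $|\ell(y)|\le|y|$ and $\|Qy\|\le|y|$. Hence $S_N$ and $e+K$ lie in the unit sphere.

For $|u|=1$, let $\rho_N(u)\le2$ be the $|\cdot|$-distance from $u$ to $S_N$. It is nondecreasing in $N$. Set $\rho_0=\rho_1$, and define $\rho_s$ for real $s\ge0$ by linear interpolation. Put $c(0)=0$ and
$$c(tu)=\frac{t^p}p\Big(1+\frac\kappa2\,\rho_{(2/t)^p}(u)\Big),\qquad t>0,\ |u|=1.$$
This cost is even and continuous, and $g\le c\le(1+\kappa)g$. For $N\ge(2/t)^p$ it equals $t^p/p$ on $tS_N$, whose closed convex hull is the ball of radius $t$. So $c$ is exact.

There is $\gamma_0\in(0,1]$, depending only on $p$ and $\kappa$, such that
$$h_N(tu)\ge\frac1p+t-1+2\gamma_0\,t\,\rho_N(u)\qquad\forall t\ge0.\tag{4.1}$$
For $1/2\le t\le2$, this follows from $t^p/p\ge1/p+t-1$ and $\rho_{N(2/t)^p}\ge\rho_N$. For the other values of $t$, the difference $t^p/p-(1/p+t-1)$ is at least a positive constant times $t$.

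Let $x=e+z$ and $y=\frac1N\sum_it_iu_i$, with $t_i\ge0$ and $|u_i|=1$. Choose $a_i\in S_N$ with $|u_i-a_i|\le2\rho_N(u_i)$, and put
$$r=|y-x|,\qquad\bar t=\frac1N\sum_it_i\ge1-r,\qquad b=\frac1N\sum_it_i|u_i-a_i|.$$
Grouping terms according to the three parts of $S_N$ gives
$$\frac1N\sum_it_ia_i=s_+(e+w_+)-s_-(e+w_-)+s_0h.$$
Here $w_\pm\in\operatorname{co}_NA_N$, $h\in B\cap H$, and the nonnegative numbers $s_+,s_-,s_0$ have sum $\bar t$. This point is within $|\cdot|$-distance $r+b$ of $x$. Applying $\ell$ and $Q$, we obtain
$$|s_+-s_--1|\le r+b,\qquad\|s_+w_+-s_-w_-+s_0h-z\|\le r+b.$$
Consequently
$$\|w_+-z\|\le2(r+b)+2s_-+s_0\le3(r+b)+\bar t-1.$$
Together with (4.1) this gives
$$\frac1N\sum_ih_N(t_iu_i)+2r-\frac1p\ \ge\ (\bar t-1+r)+r+\gamma_0b\ \ge\ \frac{\gamma_0}3\|w_+-z\|.$$
With $\gamma=\min(\gamma_0/3,\,1/(2p'))$ we conclude that
$$c_N(y)+2|y-x|\ge\frac1p+\gamma\,d(z,\operatorname{co}_NA_N)\qquad\forall y.\tag{4.2}$$
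The right side is at most $1$.

Replacing $|\cdot|$, $c$, $x$ by $\lambda|\cdot|$, $c(\lambda\,\cdot)$, $x/\lambda$ preserves (4.2), the properties of $c$, and $g(x)=1/p$. We may therefore assume $2|\cdot|\le\|\cdot\|$. The function $f=\min(1,\|\cdot-x\|)$ then has the required property. □

*Proof of 3 ⇒ 4.* Suppose that the chain property fails. By Carathéodory's theorem, $E$ has infinite dimension. There are a chain in $B$ and $\epsilon>0$ such that, for every $k$, we have $d(0,\operatorname{co}_kW_n)\ge\epsilon$ for some $n$. Since each $W_n$ is finite and $0\in\operatorname{co}W_n$, such $n$ can be taken arbitrarily large.

Fix $\ell\ne0$ in $E'$. We construct finite sets $U_N\subset\bigcup_n\operatorname{co}W_n$ and increasing finite sets $\Phi_N\subset E'$, starting from $U_0=\{0\}$ and $\Phi_0=\{\ell\}$. If $\Phi_{N-1}$ has $m$ elements, choose $n$ such that
$$U_{N-1}\subset\operatorname{co}W_n,\qquad d(0,\operatorname{co}_{N(m+1)}W_n)\ge\epsilon.$$
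Each $u\in U_{N-1}$ belongs to the polytope
$$\{y\in\operatorname{co}W_n\mid\langle\theta,y\rangle=\langle\theta,u\rangle\ \ \forall\theta\in\Phi_{N-1}\}.$$
Its vertices lie in $\operatorname{co}_{m+1}W_n$, because they are images of basic nonnegative solutions of $m+1$ linear equations. Let $U_N$ be the set of all these vertices, as $u$ varies.

For each nonempty $F\subset U_N$ with at most $N$ elements, $d(0,\operatorname{co}F)\ge\epsilon$. Choose $\theta_F\in B'$ with $\theta_F\ge\epsilon$ on $F$, and add these functionals to $\Phi_{N-1}$ to form $\Phi_N$.

Put $A_N=\bigcup_{j\ge N}U_j$. These sets decrease and lie in $B\cap\ker\ell$. They have the same convex hull, which contains $0$. Every point of $A_N$ agrees on $\Phi_N$ with a point of $U_N$, so $d(0,\operatorname{co}_NA_N)\ge\epsilon$. Proposition 4.1 with $z=0$ shows that condition 3 fails. □

## 5 Martingales and the Law of Large Numbers

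In this section martingales take their values in $B$. They are adapted to finite $\sigma$-fields $\mathcal F_n$ which generate the $\sigma$-field of $(\Omega,\mathbb P)$. The atoms of $\mathcal F_n$ of positive probability are the *nodes of level $n$*. They form a set $V_n$, and $M(s)$ is the value of $M_n$ on $s\in V_n$. A *positive set* is an event of positive probability.

The formula $Tu=\lim_n\mathbb E[uM_n]$ defines a contraction $T:L^1(\mathbb P)\to E$. Indeed the limit exists when $u$ is measurable for some $\mathcal F_m$, and such $u$ are dense. For $\theta\in B'$ we have $|T^*\theta|\le1$ and
$$\langle\theta,M(s)\rangle=\mathbb E[T^*\theta\mid s].\tag{5.1}$$

*Proof of 1 ⇒ 5.* For a positive set $A$, let $D(A)$ be the image under $T$ of the probability densities supported in $A$. This convex set has support function $\theta\mapsto\operatorname{ess\,sup}_AT^*\theta$. Hence each of its slices contains $D(A')$ for some positive $A'\subset A$. Moreover, for $\lambda_j\ge0$,
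$$\operatorname{diam}\sum_j\lambda_jD(A_j)=\sup_{\theta\in B'}\sum_j\lambda_j\big(\operatorname{ess\,sup}_{A_j}T^*\theta-\operatorname{ess\,inf}_{A_j}T^*\theta\big).\tag{5.2}$$

Fix $\epsilon>0$. Consider the convex combinations $u=\sum_{j=1}^r\lambda_ju_j$, where $u_j$ is a density supported in a positive set $A_j$ and the diameter (5.2) is less than $\epsilon$. They form a convex set. By strong regularity, this set contains a density supported in any given positive set. By the Hahn–Banach theorem, it therefore contains some $u$ with $\|u-1\|_1<\epsilon$.

Put $v_j=\lambda_ju_j/\max(u,1)$, $v_0=1-\sum_{j\ge1}v_j$, $A_0=\Omega$ and $\mu_j=\mathbb Ev_j$. Then $\mu_j\le\lambda_j$ for $j\ge1$, and $\mu_0<\epsilon$. So $\sum_{j\ge0}\mu_jD(A_j)$ has diameter at most $3\epsilon$. It contains $T1=\mathbb EM_0$.

Given $\omega$, draw an index $J$ with law $(v_j(\omega))_j$. Let $s\in V_n$ contain $\omega$, and set $Y=T(v_j1_s)/\mathbb E[v_j1_s]$ when $J=j$. Then $Y\in D(A_J)$ and $\mathbb E[Y\mid\mathcal F_n]=M_n$.

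Take $N$ independent copies, and let $\hat\mu_j$ be the empirical frequencies of $J$. The mean of the $Y^{(i)}$ lies in $\sum_j\hat\mu_jD(A_j)$, so it is within $3\epsilon+\sum_j|\hat\mu_j-\mu_j|$ of $\mathbb EM_0$. By Jensen's inequality, the expectation in condition 5 is at most $3\epsilon+\sqrt{(r+1)/N}$, for every $n$. □

*Proof of 5 ⇒ 4.* A chain carries a Markov martingale with $M_0=0$ and $M_n\in W_n$. The mean of $N$ copies of $M_n$ belongs to $\operatorname{co}_NW_n$. □

The implication 4 ⇒ 1 needs two lemmas. The first allows errors in a chain.

**Lemma 5.1.** *Suppose that $E$ has the chain property. Let $W_n\subset B$ be finite sets with $W_0=\{x\}$ and $W_{n-1}\subset\operatorname{co}W_n+\eta_nB$, where $\sum_n\eta_n<\epsilon$. Then there is $N_0$ such that $d(x,\operatorname{av}_NW_n)<\epsilon$ for all $N\ge N_0$ and all $n$.*

*Proof.* Take a Markov chain $Y_n\in W_n$ whose drift at step $n$ has norm at most $\eta_n$. Subtracting the accumulated drift gives a finitely valued martingale $\widetilde Y_n$ within $\sum_j\eta_j$ of $Y_n$. The sets of values of $\widetilde Y_n-x$ form a chain.

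Hence there are $k$ and $\epsilon'<\epsilon$ with $d(x,\operatorname{co}_kW_n)\le\epsilon'$ for all $n$. Rounding the weights gives $\operatorname{co}_kW_n\subset\operatorname{av}_NW_n+(k/N)B$. □

**Lemma 5.2.** *If $E$ is not strongly regular, there are $a\in(0,1)$ and a martingale with $M_0=0$ such that, for all positive sets $A_1,\dots,A_r$ and all convex weights $\lambda_j$,*
$$\sup_{\theta\in B'}\sum_j\lambda_j\operatorname{ess\,sup}_{A_j}T^*\theta\ge a.\tag{5.3}$$

*Proof.* After translation and scaling, there are a convex set $D$ with $0\in D\subset\frac12B$ and $a\in(0,\frac14)$ such that all convex combinations of slices of $D$ have diameter greater than $4a$. The set
$$G_r=\Big\{(y_j)\in D^r\ \Big|\ \Big\|\frac1r\sum_jy_j\Big\|>2a\Big\}$$
then meets every product of slices. By the Hahn–Banach theorem, $D^r\subset\overline{\operatorname{co}}\,G_r$.

We build a finitely branching probability tree with labels $Y(s)\in D$. The root has label $0$. A *task* is a list $(t_1,\dots,t_r)$ of distinct nodes of one level. Each level has finitely many tasks. We treat one task at each step, in order of increasing level, so that every task is eventually treated.

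To treat a task at the step from level $n$ to level $n+1$, draw independently level $n$ nodes $s_j$ with laws $\mathbb P(\cdot\mid t_j)$. Then draw $(y_j)$ from a finitely supported law on $G_r$ whose mean is within $a2^{-n-1}$ of $(Y(s_j))_j$ in each coordinate. A level $n$ node $s\subset t_j$ receives children labelled by the possible values of $y_j$, with their conditional probabilities given $s_j=s$. Any other node of level $n$ receives one child with its own label. Finally, split every child into two equally likely copies.

Let $\Omega$ be the set of branches, and let $M$ be $Y$ minus its accumulated drift. Then $\|M_n-Y_n\|\le a$, so $M_n\in B$. For each task the construction gives a coupling $(s_1',\dots,s_r')$ of the laws $\mathbb P(\cdot\mid t_j)$ on some later level, under which $\|\frac1r\sum_jM(s_j')\|\ge a$ surely.

Let $A_1,\dots,A_r$ be positive sets and $\tau>0$. Nodes of level $n$ have probability at most $2^{-n}$. By Lévy's zero–one law, there is thus a task with $\mathbb P(A_j\mid t_j)\ge1-\tau$ for all $j$. Some outcome of its coupling satisfies $\frac1r\sum_j\mathbb P(A_j^c\mid s_j')\le\tau$. Take $\theta\in B'$ norming $\sum_jM(s_j')$. By (5.1),
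$$a\le\frac1r\sum_j\operatorname{ess\,sup}_{A_j}T^*\theta+2\tau.$$
This proves (5.3) for equal weights. Repeating the sets gives rational weights, and continuity gives the general case. □

*Proof of 4 ⇒ 1.* Suppose that $E$ has the chain property but is not strongly regular. Take $a$ and $M$ from Lemma 5.2.

We shall first find many short lists of nodes with nearly prescribed means. These lists are plentiful enough that any single entry can be pushed in a direction given by (5.3). We then regroup the entries into new points, so that $N$ new points seldom use two entries of the same list.

**Step 1. Good tuples.** Fix a node $t$ and $\eta\in(0,1]$. Call a tuple $(s_1,\dots,s_k)$ of nodes of one level *good for $t$* if
$$\Big\|\frac1k\sum_iM(s_i)-M(t)\Big\|\le\eta.$$
Repetitions are allowed. We claim that there are $k$ and $\beta>0$ such that, for all large $n$, every $G\subset V_n$ with $\mathbb P(G)\ge1-\beta$ contains a good $k$-tuple.

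Suppose not. Let $n_0$ be the level of $t$, and $G_0=\{t\}$. Choose successively $n_j>n_{j-1}$ and $G_j\subset V_{n_j}$ containing no good $j$-tuple, with
$$\mathbb P(G_j^c)\le\eta\,2^{-j-2}\min_{s\in V_{n_{j-1}}}\mathbb P(s).$$
The martingale property gives $M(G_{j-1})\subset\operatorname{co}M(G_j)+\eta2^{-j-1}B$. By Lemma 5.1, $G_j$ contains a good $j$-tuple for large $j$. This contradiction proves the claim.

If $k$ works, so does every multiple of $k$. We may therefore use the same $k$ for finitely many nodes $t$.

**Step 2. Live boxes.** For large $n$, consider nonnegative measures on the good tuples in $V_n^k$ such that the sum of the $k$ marginals is at most $\mathbb P$. Take one of maximal mass. The set of nodes at which the constraint is strict contains no good tuple, since otherwise we could add mass. Its complement thus has probability greater than $\beta$, and the maximal mass is at least $\beta/k$.

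Normalizing, we obtain a probability $\nu_n$ on good tuples with all marginals at most $C\mathbb P$, where $C=k/\beta$. Fix a free ultrafilter $\mathcal U$ on the integers. For a *box*, that is, a $k$-tuple of events, put
$$\nu(A_1,\dots,A_k)=\lim_{n,\,\mathcal U}\ \sum_{s_1,\dots,s_k}\nu_n(s_1,\dots,s_k)\prod_i\mathbb P(A_i\mid s_i).$$
Call the box *live for $t$* if this number is positive. The box $(\Omega,\dots,\Omega)$ is live. Live boxes have two properties.

(a) *For each $i$ there is a positive set $A_i^*\subset A_i$ such that the box stays live when $A_i$ is replaced by any positive subset of $A_i^*$.* Indeed, with the other sides fixed, $\nu$ is additive in its $i$th argument and bounded by $C\mathbb P$. It is thus a measure with a density. Take for $A_i^*$ the part of $A_i$ where this density is positive.

(b) *For each $\tau>0$ there is a good tuple with $\mathbb P(A_i\mid s_i)\ge1-\tau$ for all $i$.* Indeed, the tuples violating one of these inequalities contribute at most
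$$C\sum_i\mathbb P\big(A_i\cap\{\mathbb P(A_i\mid\mathcal F_n)<1-\tau\}\big)$$
to the sum defining $\nu$. This tends to $0$ by Lévy's law.

**Step 3. Regrouping.** We show that, for each level $l$, each $\eta\in(0,1]$ and each $N$, there is a finite set $W\subset\bigcup_n\operatorname{co}M(V_n)$ with
$$M(V_l)\subset\operatorname{co}W+\eta B,\qquad d(0,\operatorname{av}_NW)\ge a/2.\tag{5.4}$$
Take a common $k$ for all $t\in V_l$. Choose an integer $m\ge8kN/a$, write $[m]=\{1,\dots,m\}$, and put $\tau=a/12$.

A *block* is a pair $(t,I)\in V_l\times[m]^k$. It has $k$ *slots* $(t,I,i)$, $1\le i\le k$. The *owner* of the slot $(t,I,i)$ is $(t,I_i)\in V_l\times[m]$. Each owner has $km^{k-1}$ slots.

Let $(v_1,\dots,v_N)$ be a list of owners, with repetitions allowed. Choose $j$ uniformly, then a slot of $v_j$ uniformly, and let $\lambda$ be the law of this slot. Call a slot *isolated* for the list if it is the only slot of its block in the support of $\lambda$. Given $j$ and the position $i$, the other entries of $I$ are independent and uniform in $[m]$. The mass $\pi$ of the nonisolated slots therefore satisfies
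$$\pi\le(k-1)N/m\le a/8.$$

To each block $(t,I)$ we attach a box which is live for $t$, with one side $A_\sigma$ for each slot $\sigma$. Initially all sides equal $\Omega$. We go through the finitely many lists of owners in turn.

For the current list, apply (a) to each isolated slot $\sigma$. Apply (5.3) to the resulting sets $A_\sigma^*$, with weights $\lambda_\sigma/(1-\pi)$, and take $\theta\in B'$ attaining the supremum to within $\tau/2$. Replace $A_\sigma$ by the part of $A_\sigma^*$ on which $T^*\theta$ is within $\tau/2$ of its essential supremum over $A_\sigma^*$. Then
$$\sum_{\sigma\text{ isolated}}\lambda_\sigma\operatorname{ess\,inf}_{A_\sigma}T^*\theta\ge(1-\pi)(a-\tau).\tag{5.5}$$
At most one side of each box has changed, so all boxes remain live. Later operations only shrink the sides, so they preserve (5.5).

When all lists have been treated, apply (b) to each box. This assigns a node $s_\sigma$ to each slot, with $\mathbb P(A_\sigma\mid s_\sigma)\ge1-\tau$. Let $w_v$ be the mean of $M(s_\sigma)$ over the slots of $v$, and let $W$ be the set of all $w_v$.

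For $t\in V_l$, the point
$$\frac1m\sum_{u\in[m]}w_{(t,u)}=\frac1{m^k}\sum_I\frac1k\sum_iM(s_{(t,I,i)})$$
is within $\eta$ of $M(t)$, since each block carries a good tuple. For a list of owners and its functional $\theta$, (5.1) and (5.5) give
$$\Big\langle\theta,\frac1N\sum_jw_{v_j}\Big\rangle=\sum_\sigma\lambda_\sigma\langle\theta,M(s_\sigma)\rangle\ge(1-\pi)(a-3\tau)-\pi\ge a-3\tau-2\pi\ge\frac a2.$$
This proves (5.4).

**Step 4. Conclusion.** Start from $W_0=\{0\}$. Given $W_{N-1}$, choose $l$ with $W_{N-1}\subset\operatorname{co}M(V_l)$, and let $W_N$ be given by (5.4) with $\eta=a2^{-N-2}$. The errors have sum $a/4$, yet $d(0,\operatorname{av}_NW_N)\ge a/2$ for every $N\ge1$. This contradicts Lemma 5.1, and completes the proof of Theorem 3.2. □

## 6 Type and Rate of Convergence

**Definition 6.1.** For a cost of order $p$, let
$$\Delta_N(c)=\sup_f\big|\inf(f+c_N)-\inf(f+g)\big|,$$
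where $f:E\to[0,1]$ ranges over the functions which are $1$-Lipschitz for $\|\cdot\|$.

Recall that $E$ has *type* $q\in[1,2]$ if there is $C$ such that
$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|\le C\Big(\sum_i\|x_i\|^q\Big)^{1/q}$$
for all finite families, where the $\varepsilon_i$ are independent random signs. Let $q_E$ be the supremum of these $q$. By the Maurey–Pisier theorem [9], an infinite dimensional $E$ contains, for each $n$, vectors $e_1,\dots,e_n$ with
$$\tfrac12\|\alpha\|_{q_E}\le\Big\|\sum_i\alpha_ie_i\Big\|\le\|\alpha\|_{q_E}\qquad\forall\alpha\in\mathbb R^n.\tag{6.1}$$

**Theorem 6.2.**

1. *If $E$ has type $q>1$, then $\Delta_N(c)\to0$ for every cost of order $p$. For every exact cost, $\Delta_N(c)=O(N^{-(1-1/q)})$.*
2. *If $E$ has infinite dimension and $\kappa>0$, there are an equivalent norm, an even continuous exact cost $c\le(1+\kappa)g$, and $\gamma>0$ such that*
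$$\Delta_N(c)\ge\gamma N^{-(1-1/q_E)}\qquad\forall N.$$

*In particular, $\Delta_N(c)\to0$ for all equivalent norms and all costs of order $p$ if and only if $q_E>1$.*

*Proof.* 1. Lemma 2.3 gives $\inf(f+c_N)\ge\inf(f+g)-o(1)$ uniformly in $f$, with no error if $c$ is exact.

For the other inequality it suffices to consider points $x$ with $g(x)\le1$, that is, $|x|\le R=p^{1/p}$. Let $0<\delta\le1$ and $N\ge N_0$. By Lemma 2.5 and the Hahn–Banach theorem, $x$ is at $|\cdot|$-distance at most $\delta$ from the convex hull of
$$L=\{y\mid|y|\le R+1,\ h_N(y)\le g(x)+\delta\}.$$
Take a finitely valued random vector $Y\in L$ with $|\mathbb EY-x|\le2\delta$. For independent copies, symmetrization and the type inequality give
$$\mathbb E\Big|\frac1N\sum_iY_i-\mathbb EY\Big|\le C_1N^{1/q-1},$$
with $C_1$ independent of $x$, $\delta$ and $N$. Hence some $y$ satisfies $c_N(y)\le g(x)+\delta$ and $|y-x|\le2\delta+C_1N^{1/q-1}$. This proves $\Delta_N(c)\to0$. If $c$ is exact, we can let $\delta\to0$ for each fixed $N$, which gives the rate.

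2. Fix a closed hyperplane $H$ through $0$. Closed subspaces of finite codimension have the same value of $q_E$. We can therefore choose successively subspaces $F_N\subset H$ and increasing finite sets $\Psi_N\subset B'$, with $\Psi_0=\emptyset$, such that:

- $F_N$ is spanned by $2N$ vectors satisfying (6.1), and is annihilated by $\Psi_{N-1}$;
- $\max_{\theta\in\Psi_N}\langle\theta,y\rangle\ge\|y\|/2$ on $F_1+\dots+F_N$.

The coordinate projection from $\sum_jF_j$ onto $F_N$ then has norm at most $4$.

Let $A$ be the set of all the chosen vectors, and let $z_N$ be the mean of the $2N$ vectors spanning $F_N$. A point of $\operatorname{co}_NA$ omits at least $N$ of these vectors. Hence
$$d(z_N,\operatorname{co}_NA)\ge\frac14\cdot\frac12\cdot\frac{N^{1/q_E}}{2N}.$$
Apply Proposition 4.1 with $A_N=A$ for all $N$. □

**Remark 6.3.** On an infinite dimensional Hilbert space, the worst rate over equivalent norms and exact costs is the Berry–Esseen rate $N^{-1/2}$, whatever the value of $p$. On the reflexive space $(\bigoplus_n\ell^1_n)_{\ell^2}$, the CLT always holds but need not be uniform.

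**Remark 6.4.** The function $x\mapsto\inf_y[f(x+y)+c_N(y)]$ results from $N$ steps of the dynamic programming scheme
$$u\mapsto\inf_w\big[u(\cdot+N^{-1/p'}w)+c(w)\big].$$
For an exact cost this scheme is monotone and nonexpansive, and it solves $\partial_tu+|\partial_xu|_*^{p'}/p'=0$ exactly on affine data. In every space which is not strongly regular, we have obtained a norm, such a scheme, and a bounded Lipschitz datum for which pointwise convergence to the Hopf–Lax formula fails.

**Notes and Comments.** The min-plus central limit theorem goes back to Quadrat [12] for $p=2$. The finite dimensional statements extended here are Theorem 6.6 of [2] and its nonconvex version following Proposition 6.8 there; see also [1]. Convergence of tight idempotent measures on general spaces is developed by Puhalskii [11]. In infinite dimension our limit $g$ is not tight for the norm topology. The probabilistic model for Theorem 3.2 is the characterization of type 2 by the central limit theorem, due to Hoffmann-Jørgensen and Pisier [6].

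Convexification by addition in finite dimension is the subject of the Shapley–Folkman theorem [14] and of its functional form by Aubin and Ekeland [4]. The sampling argument in Section 6 is Maurey's [10]. Artstein and Kadets [3] showed that Minkowski averages of bounded sets always convexify exactly in the spaces of nontrivial type; see also [7]. This is the closest earlier result that I know. Theorem 6.2 is a quantitative counterpart of it for costs, whose new ingredient is Proposition 4.1. Theorem 3.2 shows that the central limit theorem itself holds on a strictly larger class of spaces, and identifies this class.

Strong regularity originates in work of Bourgain and was developed in [5, 13]; see [8] for recent results. Lemma 3.4 belongs to that theory. The proof of 1 ⇒ 5 follows the idea of sets of small oscillation in [5], and Lemma 5.2 is a version of the construction there of an operator on $L^1$ which is not strongly regular. The subspaces $F_N$ are selected by Mazur's method. To my knowledge, the characterization of strong regularity by the central limit theorem is new, as are the implications 4 ⇒ 1 and 5 ⇒ 1.

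## References

[1] Akian, M.: Theory of cost measures: convergence of decision variables. INRIA Report **2611** (1995).

[2] Akian, M., Quadrat, J.P., Viot, M.: Duality between probability and optimization, in Idempotency (J. Gunawardena, ed.). Cambridge University Press (1998).

[3] Artstein, Z., Kadets, V.: B-convexity, convexification of Minkowski averages in a Banach space, and SLLN for random sets. J. Convex Anal. **32** (2025).

[4] Aubin, J.P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. **1** (1976) 225–245.

[5] Ghoussoub, N., Godefroy, G., Maurey, B., Schachermayer, W.: Some topological and geometrical structures in Banach spaces. Mem. Amer. Math. Soc. No. 378 (1987).

[6] Hoffmann-Jørgensen, J., Pisier, G.: The law of large numbers and the central limit theorem in Banach spaces. Ann. Probab. **4** (1976) 587–599.

[7] Ivanov, G.: No-dimensional results of combinatorial convexity. Dimension strikes back. arXiv:2602.20035 (2026).

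[8] López-Pérez, G., Rueda Zoca, A.: Strongly regular Banach spaces with big weakly open subsets in the unit ball. arXiv:2607.12471 (2026).

[9] Maurey, B., Pisier, G.: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. **58** (1976) 45–90.

[10] Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, exposé 5 (1980–1981).

[11] Puhalskii, A.: Large deviations and idempotent probability. Chapman & Hall/CRC (2001).

[12] Quadrat, J.P.: Théorèmes asymptotiques en programmation dynamique. C. R. Acad. Sci. Paris **311** (1990) 745–748.

[13] Schachermayer, W.: The Radon–Nikodým property and the Kreĭn–Milman property are equivalent for strongly regular sets. Trans. Amer. Math. Soc. **303** (1987) 673–687.

[14] Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37** (1969) 25–38.
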